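# Monotone Smoothing Functions from Polynomially Many Function Values, for Lipschitz Monotone Equations and Variational Inequality Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that every monotone 1-Lipschitz map $H$ on $\mathbb R^n$ has a twice continuously differentiable, strongly monotone approximation with error at most $\epsilon(1+|x|)$ that is computable without integration. Its value and Jacobian are obtained deterministically, and exactly in real arithmetic, from $n^{O(1)}\log^3(1/\epsilon)$ values of $H$. As a consequence, the projection onto an arbitrary closed convex set has a firmly nonexpansive smoothing function, computable to any precision from polynomially many projections. The second derivatives of these functions may be exponentially large. We prove that some such growth is unavoidable: a deterministic exact scheme for all monotone 1-Lipschitz maps, with $\epsilon\le n^{-2}$ and at most $\exp(n^a)$ evaluations for a fixed $a<1$, must produce Jacobians with superpolynomial Lipschitz constants.

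**Key Words.** Monotone equations, variational inequality problems, computable smoothing functions, smoothing Newton methods, oracle complexity.

## 1. Introduction

Let $H:\mathbb R^n\to\mathbb R^n$ be Lipschitz continuous and monotone, and suppose that we wish to solve
$$H(x)=0.\tag{1}$$
A smoothing Newton method works with continuously differentiable maps $G_\epsilon$ such that
$$G_\epsilon(z)\to H(x),\qquad\text{as }\epsilon\downarrow0,\ z\to x.\tag{2}$$
Following Qi and Sun (Ref. 1), we call $G_\epsilon$ a smoothing function of $H$. To be useful, it has to be computable. It should also inherit monotonicity, since this is what makes the regularized Newton matrices nonsingular.

The same two requirements arise for the variational inequality problem (VIP) of finding $x^*\in X$ with
$$\langle F(x^*),x-x^*\rangle\ge0,\qquad\text{for all }x\in X,\tag{3}$$
where $X$ is nonempty, closed, and convex. This problem is equivalent to $x-\Pi_X(x-F(x))=0$, and the map to be smoothed is the Euclidean projection $\Pi_X$.

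Convolution preserves monotonicity, but it is an $n$-dimensional integral (Ref. 2). Qi and Sun avoided the integral when $X$ is given by twice continuously differentiable convex inequalities with a Slater point. They added a logarithmic barrier to the projection problem. Barrier smoothing was developed further in Refs. 3–5. For a general convex set, however, the universal and entropic barriers are again defined by integrals (Ref. 6). For a general monotone map, there is no barrier to start from.

The complexity results for black-box smoothing closest to our question are negative. Kornowski and Shamir (Ref. 7) showed that efficient smoothing of Lipschitz functions loses a factor depending on the dimension, and asked what deterministic procedures can achieve. Jordan et al. (Ref. 8) excluded dimension-free deterministic smoothing that preserves approximate stationary points. Kornowski (Ref. 9) obtained an exponential lower bound for that task.

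We show that monotonicity can nevertheless be preserved deterministically at polynomial cost. There are three results.

(a) Every monotone 1-Lipschitz map has a strongly monotone $C^2$ smoothing function whose value and Jacobian are computed exactly from $n^{O(1)}\log^3(1/\epsilon)$ function values (Theorem 4.1).

(b) For every nonempty closed convex $X$, the projection $\Pi_X$ has a firmly nonexpansive smoothing function computable from projections alone. With it, the Newton method of Ref. 1 converges globally whenever $F$ is $C^1$ and monotone on $\mathbb R^n$ and the solution set is nonempty and bounded. No description of $X$ and no constraint qualification is needed (Theorem 5.1 and Corollary 5.1).

(c) Fix $a<1$ and let $n$ be large. Any deterministic scheme as in (a), with $\epsilon\le n^{-2}$ and at most $\exp(n^a)$ evaluations, has a worst-case Jacobian Lipschitz constant of at least $n^{c\log n/\log\log n}$, where $c=c(a)>0$ (Theorem 6.1).

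The function in (a) is a convex combination of sparse interpolants of $H$, none of which need be monotone. They are chosen one after another on ever finer grids. Each grid is aligned with the Jacobian accumulated so far, so that the new term increases a determinant. Answering the accumulated error with a step that is good in one linear functional is the idea of Blackwell's approachability theorem (Ref. 10). Changing the metric to obtain a logarithmic bound is familiar from rescaling algorithms (Ref. 11). The separation of scales follows Nash (Ref. 12).

Section 2 collects the tools. Section 3 studies interpolation in a fixed frame, and Section 4 gives the construction. Section 5 treats the VIP, and Section 6 proves the lower bound. Section 7 lists what remains open.

## 2. Preliminaries

Throughout, $n\ge2$, and $C$ denotes an absolute constant that may change from line to line. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $\operatorname{sym}M=(M+M^T)/2$.

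**2.1. Smoothing Schemes.** Let $\mathcal M_n$ be the set of monotone 1-Lipschitz maps from $\mathbb R^n$ to itself.

**Definition 2.1.** A *monotone smoothing scheme* with accuracy $\epsilon$ and cost $N$ assigns to each $H\in\mathcal M_n$ a monotone $C^1$ map $G$ such that:

(i) $|G(x)-H(x)|\le\epsilon(1+|x|)$ for all $x$;

(ii) one deterministic algorithm with Borel measurable steps, the same for all $H$, returns $G(x)$ and $G'(x)$ on input $x$ after at most $N$ adaptively chosen evaluations of $H$.

By an *operation* we mean an arithmetic operation, comparison, rounding, or square root on real numbers.

**2.2. Sparse Partitions of Unity.** The next lemma uses the known device of $k+1$ shifted grids; see Ref. 13.

**Lemma 2.1.** In $\mathbb R^k$, there are a locally finite indexed family of nodes $v$ and $C^4$ functions $\mu_v\ge0$ with
$$\sum_v\mu_v(x)=1,\qquad\sum_v\mu_v(x)v=x.$$
Each $x$ lies in the supports of at most $2k(k+1)$ of these functions, and the corresponding nodes satisfy $|v-x|\le2k$. The derivatives of order at most four are bounded by $(2k)^C$. These nodes, weights, and derivatives are computable in $(2k)^C$ operations.

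**Proof.** Let $\chi:\mathbb R\to[0,1]$ be a 1-periodic, piecewise polynomial $C^4$ cutoff. We take it equal to 0 within distance $1/(4k+4)$ of $1/2+\mathbb Z$, and equal to 1 at distance at least $1/(2k+2)$ from that set. Put
$$w_l(x)=\prod_{i=1}^k\chi\big(x_i-l/(k+1)\big),\qquad l=0,\dots,k.$$
For each $i$, the $i$th factor differs from 1 for at most one $l$. Hence $\sum_lw_l\ge1$.

On each component of the support of $w_l$, the nearest point $a$ of $\mathbb Z^k+l(1,\dots,1)/(k+1)$ is constant. On this component, give the nodes $a\pm ke_i$ the weights
$$\frac{w_l(x)}{\sum_{l'}w_{l'}(x)}\cdot\frac{1\pm(x_i-a_i)}{2k}.$$
All assertions follow from this formula. □

**2.3. Entropy.** The following facts are used only in Section 6. We write $h$ for differential entropy, $I(\cdot\,;\cdot)$ for mutual information, $\mathrm{KL}$ for relative entropy, and $J$ for the trace of the Fisher information. The letters $\xi,\xi_i,\zeta$ denote standard Gaussian vectors in $\mathbb R^n$, independent of each other and of the variables to which they are added.

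The identity of de Bruijn and the inequalities of Stam (Ref. 14), in conditional form, state that
$$\frac{d}{ds}h(u+\sqrt s\,\xi\mid W)=\tfrac12J(u+\sqrt s\,\xi\mid W),\qquad\frac n{J(u+\sqrt s\,\xi\mid W)}\ge\frac n{J(u\mid W)}+s,\tag{4}$$
$$h(u\mid W)\ge\frac n2\log\frac{2\pi e\,n}{J(u\mid W)}.\tag{5}$$

Let $(u,p)$ have finite moments of all orders, and suppose that we observe $u+\xi/\sqrt\alpha$ and $p+\zeta/\sqrt\beta$. Let $M(\alpha,\beta)$ be the mutual information between $(u,p)$ and these observations, and let $\Sigma$ be the conditional covariance. By Refs. 15 and 16,
$$2M_\alpha=\mathbb E\operatorname{tr}\Sigma_{uu},\qquad-2M_{\alpha\alpha}=\mathbb E\|\Sigma_{uu}\|_F^2,\qquad-2M_{\alpha\beta}=\mathbb E\|\Sigma_{pu}\|_F^2,\tag{6}$$
and likewise with $(\beta,p)$ in place of $(\alpha,u)$. For $Z_\sigma=p+\sqrt\sigma\,\zeta$, the first-derivative formula also gives
$$\mathbb E\big|p-\mathbb E[p\mid Z_\sigma,W]\big|^2\le2\sigma I(p;Z_\sigma\mid W),\qquad\frac{d}{d\sigma}h(Z_\sigma)=\frac n{2\sigma}-\frac{\mathbb E|p-\mathbb E[p\mid Z_\sigma]|^2}{2\sigma^2}.\tag{7}$$

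Finally, for positive bounded $f$ and $0<\eta<1$, Borell's reverse hypercontractive inequality (Ref. 17) gives
$$\mathbb E_{\xi_1}\log\mathbb E_{\xi_2}f\big(\sqrt{1-\eta}\,\xi_1+\sqrt\eta\,\xi_2\big)\ge\eta^{-1}\log\mathbb Ef(\xi)^\eta.\tag{8}$$

## 3. Smoothing Functions in a Fixed Frame

In this section, $H$ is monotone and Lipschitz continuous, with any Lipschitz constant. We call a map $R(x)=c+Kx$ *rigid* if $K^T=-K$. Subtracting a rigid map preserves monotonicity.

**3.1. One Scale.** We first show that $n$ increments of a monotone map control its distance from the rigid maps on a ball. The argument is the equilibrium stress argument for tensegrity frameworks (Ref. 18), applied to a cross-polytope.

**Lemma 3.1.** Let $u_i^\pm=\pm e_i+o_i$, where $|o_i|\le o:=1/(66n^3)$, and put
$$\Delta=\sum_i\big[H_i(u_i^+)-H_i(u_i^-)\big].$$
Then some rigid $R$ satisfies $|H(z)-R(z)|\le64n^2\Delta$ for all $|z|\le1/(4\sqrt n)$.

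**Proof.** Choose a rigid $R$ minimizing $M=\max_{i,\pm}|(H-R)(u_i^\pm)|$. For $a=\pm e_i$, put $h_a=(H-R)(u_i^\pm)$, and define $e(a,b)=\langle h_a-h_b,a-b\rangle$. Monotonicity gives $e(a,b)\ge-4oM$. Since the vectors $a$ sum to zero, $\sum_{a,b}e(a,b)=4n\Delta$. Therefore,
$$|e(a,b)|\le\bar e:=4n\Delta+16n^2oM.$$

Write $h_{\pm e_i}=c_i\pm k_i$. For $i\ne j$, taking signed averages of the four numbers $e(\pm e_i,\pm e_j)$ gives
$$|(c_i-c_j)_i|\le\bar e,\qquad|(k_i)_j+(k_j)_i|\le\bar e.$$
Also, $e(e_i,-e_i)=4(k_i)_i$. Let $c$ have the entries $(c_i)_i$, and let $K$ be the skew part of the matrix with columns $k_i$. Then
$$|h_{\pm e_i}-c\mp Ke_i|\le2\sqrt n\,\bar e,\qquad\|K\|\le\sqrt nM.$$
By the minimality of $M$,
$$M\le2\sqrt n\,\bar e+\sqrt n\,oM\le8n^{3/2}\Delta+M/2.$$
Thus $M\le16n^{3/2}\Delta$.

Now let $|z|\le1/(4\sqrt n)$ and $h=(H-R)(z)$. One of the points $u=u_i^\pm$ satisfies $\langle h,u-z\rangle\ge|h|/(2\sqrt n)$. By monotonicity, $\langle h,u-z\rangle\le2M$. Hence $|h|\le4\sqrt nM$. □

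Let $\beta_d$ be the centered cardinal B-spline of degree $d$, and put $\varsigma=1/(132n^4)$. Write $x_{-i}$ for $x$ without its $i$th coordinate. Write $[y;b]_i$ for the point whose $i$th coordinate is $b$ and whose other coordinates form $y$. Using Lemma 2.1 in $\mathbb R^{n-1}$, define
$$(S_rH)_i(x)=\sum_v\sum_{b\in\mathbb Z}\mu_v\Big(\frac{x_{-i}}{\varsigma r}\Big)\,\beta_5\Big(\frac{x_i}r-b\Big)\,H_i\big(r[\varsigma v;b]_i\big),\tag{9}$$
and put $\tau_r=\operatorname{tr}(S_rH)'$. The operator $S_r$ is linear and reproduces affine maps. The function $S_rH$ is $C^4$. Its value and derivatives at $x$ use at most $Cn^3$ values of $H$, all taken within distance $4r$ of $x$.

**Proposition 3.1.** There is an integer $q=n^C\ge16n$ with the following properties.

(i) The derivative $\partial_i(S_rH)_i$ is a convex combination of difference quotients of $H_i$ in the direction $e_i$. In particular, it is nonnegative.

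(ii) If $H$ is $\Lambda$-Lipschitz, then $|S_rH-H|\le q\Lambda r$, and the $k$th derivative of $S_rH$ has norm at most $q\Lambda r^{1-k}$ for $k=1,2,3$.

(iii) At every point,
$$r^{-1}|S_rH-H|+\|\operatorname{sym}(S_rH)'\|_F+\tau_r+r|\nabla\tau_r|\le q^2\tau_{qr}.\tag{10}$$

**Proof.** Part (i) follows from the identity
$$\frac d{dt}\sum_b\beta_5(t-b)y_b=\sum_b\beta_4(t-b-\tfrac12)(y_{b+1}-y_b).$$
Part (ii) follows by subtracting the constant $H(x)$ in (9).

For (iii), put $\omega(x,\rho)=\inf_R\sup_{|z-x|\le\rho}|H(z)-R(z)|$, the infimum being over rigid maps. We have $\beta_4\ge1/24$ on $[-3/2,3/2]$. Hence $24r\,\partial_i(S_rH)_i(x)$ is at least the increment of $H_i$ from height $x_i-r$ to height $x_i+r$ on one of the lines used in (9). Such a line passes within $or$ of $x$. After translation and scaling, Lemma 3.1 gives
$$\omega\big(x,r/(4\sqrt n)\big)\le Cn^2r\,\tau_r(x).\tag{11}$$

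The left side of (10) does not change when a rigid map is subtracted from $H$. It is therefore at most $n^C\omega(x,4r)/r$. By (11) at scale $qr$, this is at most $n^Cq\,\tau_{qr}(x)$, with $C$ independent of $q$. It remains to take $q$ to be a sufficiently large power of $n$. □

**3.2. A Range of Scales.** By (10), all errors at one scale are controlled by the trace at the next. We now combine scales so that the errors are controlled by the trace of the combination itself.

Suppose that $\tau_\rho\le\bar\tau$ everywhere, for all $\rho>0$, where $\bar\tau>0$. Let $K\ge1$ be an integer with $\vartheta:=q^{-K}\bar\tau\le q^{-8}$, and put $Q=Kq^{36}$. Fix $r>0$, and write
$$\rho_k=q^kr,\qquad H^k=S_{\rho_k}H,\qquad t_k=\tau_{\rho_k}.$$
Define
$$U_k=\vartheta+\sum_{i=k}^{K-1}q^{-i}t_i,$$
so that $U_k=\vartheta$ for $k\ge K$. For a parameter $s\in[0,1]$ and $0\le k<K$, put
$$c_k=\frac{s\,q^{-k}}{2+QsU_{k+7}},\qquad\gamma=\vartheta+\sum_kc_kt_k,\qquad E=\sum_kc_k\operatorname{sym}(H^k)'-\frac\gamma{2n}I.\tag{12}$$

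**Proposition 3.2.** At every $(x,s)$, the following statements hold.

(i) $c_k\ge0$ and $\sum_kc_k\le s$.

(ii) $\operatorname{sym}\sum_k\big[c_k(H^k)'+(H^k-H)(\nabla_xc_k)^T\big]\succeq E$.

(iii) $\|E\|_F\le2q^3\gamma$ and $\gamma\le2q^{-8}$.

(iv) Either $c_0\ge s/3$ or $\gamma\ge1/(3Q)$.

**Proof.** Part (i) is immediate. By (10) and $t_K\le\bar\tau$,
$$U_{k+1}\le U_k\le q^4U_{k+1},\qquad\rho_k|\nabla U_k|\le q^3U_k.$$
Consequently, $c_k\le qc_{k+1}$ for $k<K-1$, and
$$\rho_k|\nabla_xc_k|\le q^{-4}c_k,\qquad\sum_kc_kt_{k+1}\le q\gamma.$$
Using (10) again, we obtain
$$\sum_k|H^k-H|\,|\nabla_xc_k|\le q^{-2}\sum_kc_kt_{k+1}\le\frac\gamma q\le\frac\gamma{2n}.$$
This proves (ii).

In the same way, $\sum_kc_k\|\operatorname{sym}(H^k)'\|_F\le q^3\gamma$. Moreover, $c_kt_k\le U_k/(QU_{k+7})\le q^{28}/Q$. These two bounds prove (iii).

If $QsU_0\le1$, then $c_0\ge s/3$. Otherwise, $U_{k+7}\le U_0$ gives
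$$\gamma\ge\frac{sU_0}{2+QsU_0}\ge\frac1{3Q}.\qquad\square$$

## 4. Smoothing Functions for Monotone Maps

Let $H\in\mathcal M_n$ and $0<\epsilon\le1/4$. Put
$$\delta=\epsilon/4,\qquad\mathcal L=n\lceil\log_2(2/\delta)\rceil+n+1,\qquad\bar\tau=2n3^{\mathcal L},\qquad K=2\mathcal L+50.$$
Define $\vartheta$ and $Q$ as in Section 3.2, and put $L=13Q\mathcal L$. Since $q\ge16n$, we have $\vartheta\le q^{-8}$ and $L\vartheta\le1$.

Apply Lemma 2.1 in the space of symmetric matrices with the Frobenius norm. Scale it so that every node $B$ with $A\in\operatorname{supp}\mu_B$ satisfies
$$\|A-B\|_F\le h_0:=q^{-6}3^{-\mathcal L}.$$
For each node $B$, the Jacobi eigenvalue method gives an orthogonal $V_B$ and a diagonal $D_B$ with $\|B-V_BD_BV_B^T\|_F\le h_0$.

Suppose that $A\succeq3^{-\mathcal L}I$ and $A\in\operatorname{supp}\mu_B$. Then $D_B\succeq\frac123^{-\mathcal L}I$, and the matrix $T_B=V_BD_B^{-1/2}$ satisfies
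$$T_B^TT_B=D_B^{-1},\qquad\|T_B^TAT_B-I\|_F\le q^{-5}.\tag{13}$$
The map $H_B(z)=T_B^TH(T_Bz)$ is monotone. By Proposition 3.1(i),
$$0\le\partial_i(S_\rho H_B)_i\le|T_Be_i|^2=1/(D_B)_{ii}.\tag{14}$$
Thus its traces are at most $\bar\tau$, and Section 3.2 applies to $H_B$.

Finally, put $r_j=\Theta^{-5(j+1)}$, where $\Theta=2^{CL}$ is fixed in the proof below. In the algorithm, $s_j$ is the weight not yet assigned, and $A_j$ records the Jacobian accumulated so far.

**Algorithm 4.1.** The input is $x\in\mathbb R^n$.

*Step 0.* Set $s_0=1$ and $A_0=\delta I$. Perform Steps 1 and 2 for $j=0,\dots,L-1$.

*Step 1.* For each node $B$ with $A_j\in\operatorname{supp}\mu_B$, evaluate (12) for the map $H_B$ at the point $T_B^{-1}x$, with $r=r_j$ and $s=s_j$. Call the results $c_{Bk}$, $\gamma_B$, $E_B$. Put
$$w_{jBk}=\mu_B(A_j)c_{Bk},\qquad H_{jBk}(x)=T_B^{-T}(S_{q^kr_j}H_B)(T_B^{-1}x).$$

*Step 2.* Set
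$$s_{j+1}=s_j-\sum_{B,k}w_{jBk},\qquad A_{j+1}=A_j+\sum_B\mu_B(A_j)\,T_B^{-T}E_BT_B^{-1}.$$

*Step 3.* Return
$$G_\epsilon(x)=\epsilon x+\sum_{j,B,k}w_{jBk}H_{jBk}(x)+s_L\,(S_{r_L}H)(x).\tag{15}$$

**Proposition 4.1.** For every $x$ and every choice of positive scales $r_j$, the algorithm is well defined, and
$$3^{-\mathcal L}I\preceq A_j\preceq2^LI,\qquad0\le s_L\le\delta/(2q).$$

**Proof.** On positive-definite matrices, let
$$\Psi(A)=\log\det A-\log\det(I+A).$$
This is the sum of the negative concave function $\log(\lambda/(1+\lambda))$ over the eigenvalues. Hence $\Psi$ is concave, $\Psi\le0$, and $A\succeq e^{\Psi(A)}I$.

Suppose that $\Psi(A_j)\ge-\mathcal L$. Fix a node $B$ used in Step 1, and drop the subscript $B$. In the coordinates $\tilde A=T^TAT$,
$$\Psi(A)=\log\det\tilde A-\log\det(\tilde A+D^{-1}).$$
The gradient of this expression at $\tilde A=I$ is $(I+D)^{-1}$. By (13) and Proposition 3.2(iii), the segment from $\tilde A_j$ to $\tilde A_j+E$ lies within Frobenius distance $5q^{-5}$ of $I$. On this segment, the gradient is therefore within $20q^{-5}$ of $(I+D)^{-1}$.

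For $0\le y\le1/D_{ii}$, we have $y/(1+D_{ii})\ge y-1$. Thus (12) and (14) give
$$\operatorname{tr}\big((I+D)^{-1}E\big)\ge\gamma/2-\vartheta-n\sum_kc_k.$$
Since $20q^{-5}\|E\|_F\le40q^{-2}\gamma\le\gamma/4$, it follows that
$$\Psi(A_j+T^{-T}ET^{-1})\ge\Psi(A_j)+\gamma/4-\vartheta-n\sum_kc_k.$$
The matrix on the left is positive definite and at most $2A_j$. So is $A_{j+1}$, which is a convex combination of such matrices.

Let $\pi_j$ be the sum of $\mu_B(A_j)$ over the nodes with $\gamma_B\ge1/(3Q)$. Concavity and Proposition 3.2(iv) give
$$\Psi(A_{j+1})\ge\Psi(A_j)+\frac{\pi_j}{12Q}-\vartheta-n(s_j-s_{j+1}),\qquad0\le s_{j+1}\le\Big(1-\frac{1-\pi_j}3\Big)s_j.$$
Now $\Psi(A_0)\ge-n\log(2/\delta)$, and the negative terms add up to at most $n+1$. By induction, $\Psi(A_j)\ge-\mathcal L$ for all $j$, which gives the bounds on $A_j$.

Since $\Psi\le0$, we also have $\sum_j\pi_j\le12Q\mathcal L$. Therefore $s_L\le\exp(-Q\mathcal L/3)\le\delta/(2q)$. □

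**Theorem 4.1.** Let $H\in\mathcal M_n$ and $0<\epsilon\le1/4$. The map (15) is twice continuously differentiable, and the following statements hold for all $x$.

(i) $|G_\epsilon(x)-H(x)-\epsilon x|\le\epsilon$.

(ii) $\operatorname{sym}G_\epsilon'(x)\succeq(\epsilon/2)I$.

(iii) $\|G_\epsilon'(x)\|+\|G_\epsilon''(x)\|\le\exp\big(n^C\log^4(1/\epsilon)\big)$.

(iv) $G_\epsilon(x)$ and $G'_\epsilon(x)$ are computed exactly from at most $n^C\log^3(1/\epsilon)$ values of $H$, in at most $(n\log(1/\epsilon))^C$ operations.

**Proof.** All sums are locally finite and all ingredients are $C^2$, so $G_\epsilon$ is $C^2$.

Regard stage $j$ as a map
$$(x/r_j,\ s_j,\ A_j)\longmapsto\big(s_{j+1},\ A_{j+1},\ (w_{jBk})_{B,k}\big),$$
where the weights are measured in the $\ell_1$-norm. By Proposition 4.1, the numbers $\|T_B^{\pm1}\|$, $1/h_0$, $q^K$, and $Q$ are at most $2^{CL}$. The denominators of the $c_k$ are at least 2. By Lemma 2.1 and Proposition 3.1(ii), we can therefore fix $\Theta=2^{CL}\ge4(L+1)/\delta$, independently of $H$ and of the scales, with two properties.

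First, the stage map has first and second derivatives bounded by $\Theta$ at all arguments that occur. Second,
$$|H_{jBk}-H|\le\Theta r_j,\qquad\|H_{jBk}'\|\le\Theta,\qquad\|H_{jBk}''\|\le\Theta/r_j,\tag{16}$$
and the same holds for $S_{r_L}H$ with $j=L$.

Since $r_j=\Theta^{-5}r_{j-1}$, the chain rule and induction show that the output of stage $j$, as a function of $x$, satisfies
$$\|\text{first derivative}\|\le2\Theta/r_j,\qquad\|\text{second derivative}\|\le8\Theta/r_j^2.\tag{17}$$
The weights in (15), including $s_L$, are nonnegative and sum to 1. Hence (16) gives (i). Since $L\le n^C\log^2(1/\epsilon)$, (16) and (17) give (iii).

The gradients of the weights sum to zero. Thus,
$$G_\epsilon'=\epsilon I+\sum_{j,B,k}\big[w_{jBk}H_{jBk}'+(H_{jBk}-H)\nabla w_{jBk}^T\big]+s_L(S_{r_L}H)'+(S_{r_L}H-H)\nabla s_L^T.$$
Split $\nabla w_{jBk}$ into the partial gradient with $(s_j,A_j)$ held fixed and a remainder.

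Consider first the terms of stage $j$ that contain no remainder. Apply Proposition 3.2(ii) to $H_B$, multiply by $T_B^{-T}$ on the left and by $T_B^{-1}$ on the right, and average with the weights $\mu_B(A_j)$. This shows that the symmetric part of their sum is at least $A_{j+1}-A_j$.

The remainders vanish for $j=0$. For $j\ge1$, by (16) and (17), they contribute a matrix of norm at most
$$\Theta r_j\cdot\Theta\cdot2\Theta/r_{j-1}=2\Theta^{-2}.$$
The same bound holds for $(S_{r_L}H-H)\nabla s_L^T$. Together, these contributions have norm at most $\delta/2$. Also, $\|s_L(S_{r_L}H)'\|\le qs_L\le\delta/2$. Therefore,
$$\operatorname{sym}G_\epsilon'\succeq\epsilon I+(A_L-A_0)-\delta I\succeq(\epsilon-2\delta)I,$$
which is (ii).

Each of the $L$ stages uses at most $Cn^4$ nodes $B$ and $K$ scales, and each interpolant needs at most $Cn^3$ values of $H$. This gives the number of evaluations in (iv).

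A Jacobi rotation multiplies the off-diagonal sum of squares by at most $1-2/(n^2-n)$, so each $T_B$ costs $n^CL$ operations. The Jacobian is found by carrying first derivatives through the stages. This needs only second derivatives of (9), and no further values of $H$. □

## 5. Smoothing Functions for Variational Inequality Problems

Let $X$ be nonempty, closed, and convex. Then $I-\Pi_X\in\mathcal M_n$. For $0<\epsilon\le1/4$, let $G_{\epsilon^2}$ be the map that Theorem 4.1 assigns to $I-\Pi_X$. Define $P_\epsilon(z)$ as the unique solution $y$ of the strongly monotone equation
$$y+\epsilon^{-1}G_{\epsilon^2}(y)=z.\tag{18}$$
The second term takes the place of the barrier gradient in Ref. 1. Put $\rho(z)=1+|z|+|\Pi_X(0)|$.

**Theorem 5.1.** The map $P_\epsilon$ is twice continuously differentiable and has the following properties.

(i) It is firmly nonexpansive; that is,
$$\langle P_\epsilon(z)-P_\epsilon(z'),z-z'\rangle\ge|P_\epsilon(z)-P_\epsilon(z')|^2.\tag{19}$$

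(ii) $|P_\epsilon(z)-\Pi_X(z)|\le C\epsilon\rho(z)$.

(iii) For $0<\omega<1$, both $P_\epsilon(z)$ and $P'_\epsilon(z)$ can be computed deterministically with error at most $\omega$. The number of projections and operations is polynomial in $n$, $\log(1/\epsilon)$, and $\log(\rho(z)/\omega)$.

**Proof.** Smoothness follows from the inverse function theorem, and (i) follows from the monotonicity of $G_{\epsilon^2}$.

By Theorem 4.1(i), equation (18) reads
$$y+\epsilon^{-1}(y-\Pi_X(y))=\tilde z:=z-\epsilon y-e,\qquad|e|\le\epsilon.$$
Since $\langle y-\Pi_X(y),y-\Pi_X(0)\rangle\ge0$, we get $|y|\le C\rho(z)$. The point $\tilde z$ lies on the normal ray from $\Pi_X(y)$ through $y$. Hence $\Pi_X(\tilde z)=\Pi_X(y)$ and
$$y=\Pi_X(\tilde z)+\frac\epsilon{1+\epsilon}\big(\tilde z-\Pi_X(\tilde z)\big).$$
Together with $|\tilde z-z|\le C\epsilon\rho(z)$, this proves (ii).

For (iii), write (18) as $W(y)=0$, with solution $y^*$. The map $W$ is strongly monotone with modulus 1. Let $\Lambda$ be the Lipschitz constant of $W$ and $W'$ supplied by Theorem 4.1(iii).

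Run the ellipsoid method from a ball of radius $C\rho(z)$, cutting at each center $y_k$ by $\langle W(y_k),y-y_k\rangle\le0$. Let $0<d<1$. As long as $|y_k-y^*|\ge d$, the cut retains the ball of radius $d/\Lambda$ about $y^*$. Thus, within $Cn^2\log(C\rho(z)\Lambda/d)$ steps, some center has residual at most $\Lambda d$. Any such center is within $\Lambda d$ of $y^*$.

Since $P_\epsilon'(z)=W'(y^*)^{-1}$ and $\|W'(\cdot)^{-1}\|\le1$, it suffices to take $d=\omega/\Lambda^2$. □

Put $F_\epsilon(x)=F(x)+\epsilon x$, and define
$$\Phi_\epsilon(x)=x-P_\epsilon(x-F_\epsilon(x)),\qquad\Phi_0(x)=x-\Pi_X(x-F(x)).$$

**Corollary 5.1.** Let $F$ be continuously differentiable and monotone on $\mathbb R^n$, and let the solution set of (3) be nonempty and bounded. Apply Algorithm 5.1 of Ref. 1 to $\Phi_0$, with the smoothing function $\Phi_\epsilon$ and an initial parameter at most $1/4$. Then the iterates are bounded, and each accumulation point solves (3).

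**Proof.** By Theorem 5.1(ii), $\Phi_\epsilon\to\Phi_0$ uniformly on bounded sets. Theorem 6.1 of Ref. 1 gives the conclusion under the following conditions, in which $\beta>0$ is a parameter of the algorithm.

(a) For each $\epsilon>0$, the function $|\Phi_\epsilon|^2$ has bounded level sets and vanishes at its stationary points.

(b) The sets $\{|\Phi_\epsilon|\le\beta\epsilon\}$ are uniformly bounded for small $\epsilon$.

(c) The set $\{|\Phi_0|\le c\}$ is bounded for some $c>0$.

If $\Phi_\epsilon'(x)d=0$, then $d=P_\epsilon'(d-F_\epsilon'd)$. The infinitesimal form of (19) gives $\langle d,F_\epsilon'd\rangle\le0$, so $d=0$. Thus $\Phi'_\epsilon$ is everywhere nonsingular.

Next, put $e=\Phi_\epsilon(x)-\Phi_\epsilon(0)$. By (19),
$$\langle x-e,F_\epsilon(x)-F_\epsilon(0)\rangle\le\langle x-e,e\rangle.$$
Strong monotonicity of $F_\epsilon$ then gives
$$\epsilon|x-e|\le|e|+|F_\epsilon(e)-F_\epsilon(0)|.$$
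So $\Phi_\epsilon$ is proper, and (a) holds. By Hadamard's theorem, $\Phi_\epsilon$ is a homeomorphism of $\mathbb R^n$.

Take an open ball $\Omega$ containing all solutions, and put $3c=\min_{\partial\Omega}|\Phi_0|>0$. For small $\epsilon$, we have $|\Phi_\epsilon-\Phi_0|<c$ on $\bar\Omega$. The set $\{|\Phi_\epsilon|\le2c\}$ is then connected, contains a solution of (3), and misses $\partial\Omega$. So it lies in $\Omega$. This proves (b), and letting $\epsilon\downarrow0$ proves (c). □

## 6. Lower Bound

We now show that no scheme of comparable cost can replace the bound in Theorem 4.1(iii) by a polynomial in $n$ and $1/\epsilon$.

**Theorem 6.1.** For every $a\in(0,1)$, there is a $c>0$ such that the following holds for all large $n$. Suppose that a monotone smoothing scheme has accuracy $\epsilon\le n^{-2}$ and cost $N\le\exp(n^a)$, and that $G'$ is $\Lambda$-Lipschitz for every $H\in\mathcal M_n$. Then
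$$\Lambda\ge n^{c\log n/\log\log n}.$$

We reduce the theorem to a statement on real-valued Lipschitz functions. Such a function is then raised in many steps, while the evaluation point makes random moves that conceal the changes. On very short moves, a smooth approximation cannot keep up. The difficulty comes from queries that move less than the evaluation point, because the function cannot be raised as fast there. Lemma 6.1 shows that such queries concentrate on a small set, and that queries in a small set either move faster or concentrate at the next scale as well.

Throughout this section, $n$ is large, and
$$\eta=n^{-(1-a)/14},\qquad\ell=\eta^7n=n^{(1+a)/2},\qquad\mathbb B=\{p:|p|^2\le n\}.$$
For a random vector $p\in\mathbb B$ with law $\pi$, define the entropy deficit
$$D_\pi(\sigma)=\tfrac12\log\big(2\pi e(1+\sigma)\big)-n^{-1}h(p+\sqrt\sigma\,\zeta).$$
It is nonnegative, because the Gaussian maximizes entropy for a given second moment.

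**6.1. An Entropy Inequality.**

**Lemma 6.1.** Let $0<t\le\eta^6$, let $x$ be standard Gaussian, and let $y=x+\sqrt t\,\xi$. Let $p=p(x)$ and $v=v(y)$ be Borel maps into $\mathbb B$. Condition $(x,y)$ on an event of probability at least $e^{-\ell}$. Under this conditional law, let $\pi$ be the law of $p$, and put
$$\mathcal E=\frac{\mathbb E|p-v|^2}{nt},\qquad d_0=D_\pi(t/\eta^3),\qquad d_1=D_\pi(t/\eta^4).$$
Then, for an absolute constant $C_0\ge1$,
$$\mathcal E\ge1-C_0\eta-3d_1+\frac{d_0}{C_0\log(1/\eta)}.\tag{20}$$

**Proof.** By (7),
$$d_0\le d_1+\tfrac12\log(1/\eta).\tag{21}$$
We may therefore assume that $\mathcal E\le2$. With fresh Gaussian vectors, put
$$t'=(1-\eta)t,\qquad u=x+\sqrt{t'}\,\xi_1,\qquad Z_\sigma=p+\sqrt\sigma\,\zeta,\qquad\bar\sigma=t/\eta^5\le\eta.$$

*Step 1: basic estimates.* Let $t/\eta^3\le\sigma\le\bar\sigma$, and put $k(x,y)=|p(x)-v(y)|^2/(2\sigma)$.

The quantity $I(p;Z_\sigma\mid u)$ is at most the mean relative entropy of $N(p,\sigma I)$ with respect to any law that depends only on $u$. Take the law of $v(u+\sqrt{\eta t}\,\xi_2)+\sqrt\sigma\,\zeta$ given $u$. Jensen's inequality for this mixture, followed by (8), gives
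$$I(p;Z_\sigma\mid u)\le-\mathbb E\log\mathbb E_{\xi_2}e^{-k(x,u+\sqrt{\eta t}\,\xi_2)}\le-\eta^{-1}\mathbb E\log\mathbb E_{\xi_2}e^{-\eta k(x,x+\sqrt t\,\xi_2)}.$$
The mean relative entropy of the law of $y$ given $x$ with respect to $N(x,tI)$ is at most $\ell$. By the Gibbs variational formula, the right side is at most $\mathbb Ek(x,y)+\ell/\eta$. Hence
$$I(p;Z_\sigma\mid u)\le\frac{nt}{2\sigma}(\mathcal E+2\eta).\tag{22}$$

The density of $x$ is at most $e^\ell$ times the Gaussian density. Therefore,
$$h(x)\ge\tfrac n2\log2\pi+\tfrac12\mathbb E|x|^2-\ell,\qquad\mathbb E|x|^2\le n+C\sqrt{n\ell}.$$
Also, $h(u)\le\frac n2\log2\pi+\frac12\mathbb E|u|^2$.

Put $J_\sigma=J(u\mid Z_\sigma)$. By (4) and the chain rule,
$$\tfrac12t'J_\sigma\le h(u\mid Z_\sigma)-h(x\mid Z_\sigma)=h(u)-h(x)+I(p;Z_\sigma\mid u).$$
Moreover,
$$h(u\mid Z_\sigma)=h(u)+\tfrac n2\log(2\pi e\sigma)+I(p;Z_\sigma\mid u)-h(Z_\sigma).$$
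Together with (22), these relations give
$$J_\sigma\le(\mathcal E+C\eta)\frac n\sigma,\qquad h(u\mid Z_\sigma)\le\frac n2\log(2\pi e\sigma)+nD_\pi(\sigma)+C\eta n.\tag{23}$$
By (5) at $\sigma=t/\eta^4$, we get $\mathcal E\ge1-2d_1-C\eta$. Thus,
$$\delta:=\max\{\mathcal E-1,0\}+d_1+\eta\le\mathcal E-1+3d_1+C\eta.$$
It remains to prove that $d_0\le C\delta\log(1/\eta)$. By (21), we may assume that $\delta$ is below a small absolute constant.

*Step 2: at scale $\bar\sigma$, $p$ is nearly an isometric image of $u$.* Let $\sigma,\tau\in[\bar\sigma/2,\bar\sigma]$ and $U=u+\sqrt\tau\,\xi_3$. We have $0\le D_\pi(\sigma)\le d_1+\eta$. By (4), (5), and (23),
$$\frac n2\log\Big(2\pi e\Big(\frac n{J_\sigma}+\tau\Big)\Big)\le h(U\mid Z_\sigma)\le h(u\mid Z_\sigma)+\frac n2\log\Big(1+\frac{\tau J_\sigma}n\Big),$$
and hence $h(U\mid Z_\sigma)=\frac n2\log(2\pi e(\sigma+\tau))+O(\delta n)$. In the notation of (6), with $\alpha=1/\tau$ and $\beta=1/\sigma$, this says that
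$$M(\alpha,\beta)=\tfrac n2\log(\alpha+\beta)+O(\delta n).\tag{24}$$

Put $\theta=1/(\alpha+\beta)$ and
$$A=\Sigma_{uu}/\theta,\qquad B=\Sigma_{pp}/\theta,\qquad K=\Sigma_{pu}/\theta.$$
For the rest of this step, expectations include an average over $(\bar\sigma\alpha,\bar\sigma\beta)$ against a fixed smooth density with compact support in $(1,2)^2$. Integration by parts, (6), and (24) show that each of
$$\operatorname{tr}A,\quad\operatorname{tr}B,\quad\|A\|_F^2,\quad\|B\|_F^2,\quad\|K\|_F^2\tag{25}$$
has expectation $n+O(\delta n)$.

Take a measurable polar decomposition $K=OS$, with $O$ orthogonal and $S\succeq0$. Put $Y=(A+O^TBO)/2$ and $\Delta=Y-S$. Then $2\theta\Delta$ is the conditional covariance of $u-O^Tp$, so $0\preceq\Delta\preceq Y$.

Let $P$ be the spectral projector of $Y$ for the interval $[0,1/2]$. We have
$$I\preceq2Y+P,\qquad\operatorname{tr}(\Delta Y)\le\|Y\|_F^2-\|S\|_F^2,\qquad\operatorname{tr}(\Delta P)\le\tfrac12\operatorname{rank}P\le2\|Y-I\|_F^2.$$
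Consequently,
$$\operatorname{tr}\Delta\le2\big(\|A\|_F^2+\|B\|_F^2-\|K\|_F^2-\operatorname{tr}A-\operatorname{tr}B+n\big).$$
By (25), $\mathbb E\operatorname{tr}\Delta\le C\delta n$.

The centered vector $\Xi=\xi_1/\sqrt{t'}-\xi_3/\sqrt\tau$ is independent of $(x,U,Z_\sigma)$. Put $W_\sigma=\mathbb E[\Xi\mid u,U,Z_\sigma]$. For fixed $(\sigma,\tau)$,
$$\mathbb E|W_\sigma|^2=J_\sigma+n/\tau,\qquad\mathbb E\langle u,W_\sigma\rangle=n.$$
Let $\hat u$ and $\hat p$ be the conditional means given $(U,Z_\sigma)$, and define
$$X_1=(p-\hat p)/\sqrt\theta,\qquad X_2=O(u-\hat u)/\sqrt\theta,\qquad X_3=\sqrt\theta\,OW_\sigma.$$
Both $\mathbb E|X_1|^2$ and $\mathbb E|X_2|^2$ are within $C\delta n$ of $n$. Furthermore,$$\mathbb E|X_1-X_2|^2\le C\delta n,\qquad\mathbb E|X_3|^2\le(1+C\delta)n,\qquad\mathbb E\langle X_2,X_3\rangle=n.$$
It follows that $\mathbb E|X_3|^2\ge(1-C\delta)n$ and $\mathbb E|X_1-X_3|^2\le C\delta n$. Hence $\mathbb E\langle X_1,X_3\rangle\ge(1-C\delta)n$. We can therefore fix $(\sigma,\tau)$ so that
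$$\mathbb E\langle p,OW_\sigma\rangle\ge(1-C\delta)n.\tag{26}$$

*Step 3: finer scales.* Let $t/\eta^3\le s\le t/\eta^4$. Couple $Z_s$ and $Z_\sigma$ so that $Z_\sigma$ equals $Z_s$ plus independent Gaussian noise. Put
$$W_s=\mathbb E[\Xi\mid u,U,Z_s,Z_\sigma],\qquad\tilde p=\mathbb E[p\mid u,Z_\sigma],\qquad p_s=\mathbb E[p\mid Z_s].$$
The matrix $O$ depends only on $(U,Z_\sigma)$, and $\Xi$ is independent of $(U,Z_s,Z_\sigma)$. Therefore,
$$\mathbb E\langle\tilde p-p_s,OW_s\rangle=\mathbb E\langle\tilde p,OW_\sigma\rangle=\mathbb E\langle p,OW_\sigma\rangle.$$
By (23), $\mathbb E|W_s|^2=J_s+n/\tau\le(1+C\delta)n/s$. By (7) and (22), $\mathbb E|p-\tilde p|^2\le Cnt$. Thus (26) and the Cauchy–Schwarz inequality give
$$\mathbb E|p-p_s|^2\ge(1-C\delta)ns.$$
By (7), $dh(Z_s)/ds\le C\delta n/s$. Integration yields $d_0\le d_1+C\delta\log(1/\eta)$. □

**6.2. Functions That Detect Concentration.** Let $\mathcal K(\sigma)$ be the set of $(n\sigma)^{-1/2}$-Lipschitz functions $\kappa:\mathbb B\to[0,1]$ such that
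$$\int\kappa\,d\pi\le D_\pi(\sigma)+1/n$$
for every probability measure $\pi$ on $\mathbb B$. This set is convex and contains zero.

**Lemma 6.2.** For every probability measure $\nu$ on $\mathbb B$, there is a $\kappa\in\mathcal K(\sigma)$ such that
$$\int\kappa\,d\pi\ge D_\pi(\sigma)-\eta$$
for every probability measure $\pi\le e^{2\ell}\nu$ that is carried by $\{\kappa<1\}$.

**Proof.** Let $\varphi$ be the density of $N(0,\sigma I)$, and let $\psi$ be the density proportional to $\exp(-\sqrt{n/\sigma}\,|z|)$. By Stirling's formula, $\mathrm{KL}(\varphi\|\psi)\le C\log n$. Put
$$\tilde\kappa(p)=\tfrac12\log\big(2\pi e(1+\sigma)\big)+n^{-1}\mathbb E\log(\nu*\psi)(p+\sqrt\sigma\,\zeta).$$
This function is $(n\sigma)^{-1/2}$-Lipschitz, and
$$\int\tilde\kappa\,d\pi=D_\pi(\sigma)-n^{-1}\mathrm{KL}(\pi*\varphi\,\|\,\nu*\psi).\tag{27}$$
Let $\kappa$ be $\tilde\kappa$ truncated to $[0,1]$.

Write an arbitrary $\pi$ as $\theta\pi_++(1-\theta)\pi_-$, according to the sign of $\tilde\kappa$. The entropy of a mixture of two laws exceeds their mean entropy by at most $\log2$. Hence
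$$\int\kappa\,d\pi\le\theta D_{\pi_+}(\sigma)\le D_\pi(\sigma)+1/n,$$
so $\kappa\in\mathcal K(\sigma)$.

If $\pi\le e^{2\ell}\nu$, the relative entropy in (27) is at most $2\ell+C\log n\le\eta n$. Since $\kappa\ge\tilde\kappa$ on $\{\kappa<1\}$, the lower bound follows. □

**6.3. Proof of the Lower Bound.** Let $\mathcal F$ be the set of 1-Lipschitz functions $f:\mathbb B\to[0,\sqrt n]$, each extended to $\mathbb R^n$ as $f\circ\Pi_{\mathbb B}$. Expectations of functions refer to the standard Gaussian measure.

**Proposition 6.1.** Let $N\le\exp(n^a)$. Suppose that each $f\in\mathcal F$ is assigned a function $g_f:\mathbb R^n\to\mathbb R$ and Borel maps $p_1^f,\dots,p_N^f:\mathbb R^n\to\mathbb B$ with the following properties.

(i) $g_f$ is $(1+2/n)$-Lipschitz, $\nabla g_f$ is $\beta$-Lipschitz, and $\mathbb E|g_f-f|\le1$.

(ii) If $\bar f\in\mathcal F$ agrees with $f$ at $p_1^f(z),\dots,p_N^f(z)$, then $g_{\bar f}$ and $g_f$ have the same value and gradient at $z$.

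Then $\beta\ge n^{c\log n/\log\log n}$ for some $c=c(a)>0$ and all large $n$.

**Proof.** Put
$$\lambda=\frac1{3C_0\log(1/\eta)},\qquad m=\Big\lfloor\frac{\log(1/\eta)}{4\log(3/\lambda)}\Big\rfloor,\qquad C_1=C_0+15.$$
For $0\le j\le m+1$, put
$$t_j=\eta^{6+m-j},\qquad s_j=\sqrt{nt_j},\qquad\sigma_j=t_j/\eta^3.$$
Since $\log(\eta/s_0)\ge c\log^2n/\log\log n$, it suffices to derive a contradiction from $\beta\le\eta/s_0$.

*The moves.* We maintain a function $f\in\mathcal F$, a number $y_0$, weights $b_j\ge0$, and functions $\kappa_j\in\mathcal K(\sigma_j)$ such that
$$f\ge y_0-\phi\ \text{ on }\mathbb B,\qquad\phi=\sum_{j=1}^{m+1}b_j\kappa_j.\tag{28}$$
Initially, all of these are zero. We also put $\kappa_0=0$.

A move of level 0 is always available. A move of level $j\in\{1,\dots,m\}$ is available when $b_j\ge\lambda s_j$. We always make the available move of highest level, and we stop after the first move of level $m$.

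In a move of level $j$, let $\nu$ be the average over $i$ of the laws of $p_i^f(x)$, with $x$ standard Gaussian. Let $\kappa\in\mathcal K(\sigma_{j+1})$ be given by Lemma 6.2 for this $\nu$. Set
$$y_0^+=y_0+(1-C_1\eta)s_j,\qquad\phi^+=\phi-\lambda s_j\kappa_j+3s_j\kappa,\qquad f^+=\max\{f,\ y_0^+-\phi^+\}.$$
By the convexity of $\mathcal K(\sigma_{j+1})$, the form (28) is preserved. The weight $b_{j+1}$ increases by $3s_j$, and for $j\ge1$ the weight $b_j$ decreases by $\lambda s_j$.

The order of the moves ensures that $b_j\le\lambda s_j+3s_{j-1}\le s_j$. Hence $\phi$ has Lipschitz constant at most $(m+1)\eta^{3/2}\le\eta$.

Let $R_j$ be $s_j$ times the number of moves of level $j$ made so far, and put $R=\sum_jR_j$. For $1\le j\le m$,
$$b_j=3R_{j-1}-\lambda R_j\in[0,s_j].$$
Downward induction gives $R_j\le s_m$ for all $j$. So the process stops. Also $y_0\le R\le\sqrt n$, so $f$ remains in $\mathcal F$. At the end,
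$$\eta^{-4}\le s_m\le R\le2(3/\lambda)^mR_0\le R_0/\sqrt\eta.\tag{29}$$

*Each move is concealed.* Consider a move of level $j$. Put $y=(x+\sqrt{t_j}\,\xi)/\sqrt{1+t_j}$. Then $y$ is standard Gaussian and $\mathbb E|y-x|^2\le s_j^2$. Fix indices $i,i'$, and write $p=p_i^f(x)$ and $v=p_{i'}^{f^+}(y)$. We claim that the event
$$f^+(v)>f(p)+|p-v|\tag{30}$$
has probability less than $e^{-\ell}$.

On this event, $f^+(v)>f(v)$, so $f^+(v)=y_0^+-\phi^+(v)$. By (28),
$$(1-\eta)|p-v|<s_j(1+w),\qquad w=-C_1\eta+\lambda\kappa_j(p)-3\kappa(p).$$
Thus $-1<w\le1$ and $\kappa(p)<1$. In this range, $(1+w)^2\le1+\max\{w,3w\}$. Hence
$$(1-\eta)^2|p-v|^2/s_j^2\le1-C_1\eta+3\lambda\kappa_j(p)-3\kappa(p).$$
Suppose that the probability of (30) is at least $e^{-\ell}$, and condition on this event. The law of $p$ is then at most $Ne^\ell\nu\le e^{2\ell}\nu$. Taking expectations and using Lemma 6.2, we obtain
$$\mathcal E\le1-(C_1-14)\eta+3\lambda d_0-3d_1.$$
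This contradicts (20) and proves the claim.

Outside an event of probability at most $N^2e^{-\ell}$, therefore, (30) fails for all $i,i'$. Then the function
$$\bar f(z)=\min\Big\{f^+(z),\ \min_i\big[f(p_i^f(x))+|z-p_i^f(x)|\big]\Big\},\qquad z\in\mathbb B,$$
belongs to $\mathcal F$. It agrees with $f$ at the points $p_i^f(x)$ and with $f^+$ at the points $p_i^{f^+}(y)$. Applying (i) to $g_{\bar f}$ and using (ii), we obtain both
$$g_{f^+}(y)-g_f(x)\le(1+2/n)|y-x|,$$
$$g_{f^+}(y)-g_f(x)\le\langle\nabla g_f(x),y-x\rangle+\tfrac\beta2|y-x|^2.$$

By (i), every $g_f$ satisfies $|g_f(z)|\le C(\sqrt n+|z|)$. The exceptional event therefore contributes at most $n^CNe^{-\ell/2}\le\eta s_0$ to the expectations. Also, $|\mathbb E[y-x\mid x]|\le t_j|x|/2$. Using the first inequality for $j\ge1$ and the second for $j=0$, we get
$$\mathbb Eg_{f^+}-\mathbb Eg_f\le\begin{cases}(1+C\eta)s_j,&j\ge1,\\ C\eta s_0,&j=0.\end{cases}$$
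Summing over the moves, we find that the final function satisfies
$$\mathbb Ef\le2+R-R_0+C\eta R.\tag{31}$$

*The final function is too large.* Let $\pi$ be the law of $p=\Pi_{\mathbb B}(x)$. We have $\mathbb E|x-p|^2\le\mathbb E(|x|^2-n)^2/n=2$. With $Z=p+\sqrt\sigma\,\zeta$, it follows that
$$h(x\mid Z)\le\tfrac n2\log\big(2\pi e(\sigma+2/n)\big).$$
Since $h(Z)=h(x)+h(\sqrt\sigma\,\zeta)-h(x\mid Z)$, we get $D_\pi(\sigma)\le\sigma/2+1/(n\sigma)$.

For the levels with $t_j\ge\eta^8$, this gives $\mathbb E\kappa_j(p)\le\eta$. The weights of the other levels add up to at most $\eta s_m\le\eta R$. Since $\sum_jb_j\le3R$, (28) yields
$$\mathbb Ef\ge R-C\eta R.$$
Together with (31), this gives $R_0\le2+C\eta R$, contrary to (29). □

**Proof of Theorem 6.1.** We use Minty's correspondence between monotone and nonexpansive maps (Ref. 19). Put $\theta=1-1/n$. For $f\in\mathcal F$, define $H_f$ by
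$$H_f\big(z+\theta f(z)e_1\big)=\frac{z-\theta f(z)e_1}{2n}.\tag{32}$$
The map $\theta fe_1$ is a contraction with constant $\theta$, so $H_f$ is well defined and belongs to $\mathcal M_n$.

Let $G_f$ be the map that the scheme assigns to $H_f$. Let $w_f(z)$ be the solution of $w+2nG_f(w)=2z$, and put
$$g_f(z)=\theta^{-1}\langle w_f(z)-z,e_1\rangle.$$
Since $G_f$ is monotone, $w_f-I$ is nonexpansive. Hence $g_f$ is $(1+2/n)$-Lipschitz. The formula $w_f'=2(I+2nG_f'(w_f))^{-1}$ shows that $\nabla g_f$ is $16n\Lambda$-Lipschitz.

The map $(I+2nH_f)^{-1}$ is nonexpansive and sends $2z$ to $z+\theta f(z)e_1$. Therefore,
$$|w_f(z)-z-\theta f(z)e_1|\le2n\epsilon\,(1+|w_f(z)|).$$
It follows that $|g_f(z)-f(z)|\le8(1+\sqrt n+|z|)/n$. This verifies condition (i) of Proposition 6.1.

Run the algorithm for $H_f$ at the point $w_f(z)$. Write its queries as $z_i+\theta f(z_i)e_1$, repeating one if there are fewer than $N$, and put $p_i^f(z)=\Pi_{\mathbb B}(z_i)$. If $\bar f$ agrees with $f$ at these points, then (32) shows that the run for $H_{\bar f}$ is identical. So $G_{\bar f}$ and $G_f$ have the same value and Jacobian at $w_f(z)$. This verifies condition (ii).

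Proposition 6.1 now bounds $16n\Lambda$ from below, and the theorem follows after decreasing $c$. □

## 7. Final Remarks

Neither an integral nor a description of the constraints is needed to obtain a computable monotone smoothing function. For deterministic schemes on all of $\mathcal M_n$, what cannot be had at polynomial cost is a polynomial Lipschitz constant for the Jacobian.

These are complexity results. The exponents in Theorem 4.1 are large, and we do not propose Algorithm 4.1 as a numerical procedure. Unlike the function of Qi and Sun, $P_\epsilon$ need not have a symmetric Jacobian and need not take its values in $X$. We make no claim about the local rate of the resulting Newton method.

Two questions remain. The first is to close the gap between the superpolynomial bound of Theorem 6.1 and the exponential bound of Theorem 4.1(iii). The second concerns projections. The maps (32) are not projections, and we do not know whether Theorem 6.1 remains true for schemes that are required to smooth projections only.
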